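# Diagonal Hypergradient Descent Is Biased toward the $\ell_{4/3}$ Maximum Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Bao showed that the stepsize learned by monotone hypergradient descent (OSGM-H) is unbounded when the curvature of the objective vanishes at the optimum. They illustrate this with unregularized logistic regression, which has no minimizer when the data are separable. We ask which separator the method selects there.

With one stepsize, the answer is the Euclidean maximum-margin classifier. With one stepsize per coordinate, the learned stepsizes change the geometry, and the iterates converge in direction to the maximum-margin classifier for the $\ell_{4/3}$ norm. Blockwise stepsizes give a group $\ell_{4/3}$ norm, and one-sided matrix stepsizes give the Schatten-$4/3$ norm.

We prove this for every separable dataset and every initialization when the hypergradient is normalized by the squared loss. For diagonal and blockwise stepsizes, we also prove it with the usual normalization and an online learning rate that is retuned only finitely often. With no retuning, we prove it for a class of datasets that includes overparameterized Gaussian data with arbitrary labels. On all datasets, no other limit is possible if the normalized stepsizes converge. In every case the loss is $\Theta(1/k^2)$ and only finitely many null steps occur.

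**Contents.** 1 Introduction · 2 Implicit Bias of Monotone OSGM-H on Separable Data · 3 Examples & Consequences · 4 Future Work · 5 Conclusion · Appendix

## 1 Introduction

### 1.1 Problem Background

Monotone OSGM-H learns its stepsize by online gradient descent and rejects any step that would increase the objective. Where the landscape flattens, consecutive gradients nearly agree, so the stepsize keeps growing. Yu and Bao [1] study how this growth affects the speed of convergence.

The growth can also affect the solution. Practical versions of the method learn a separate stepsize for each coordinate [2], and these stepsizes need not grow at the same rate.

Consider logistic regression with a single signed example $z$. Every gradient is parallel to $z$, so the stepsize of coordinate $j$ grows in proportion to $z_j^2$. The iterates therefore escape in the direction $(z_1^3,\dots,z_n^3)$, whereas gradient descent escapes in the direction $z$. With several examples, the gradient direction and the stepsizes drive each other, and the outcome is no longer evident.

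> *When the optimum lies at infinity, which classifier do the learned stepsizes select?*

### 1.2 Previous work

Hypergradient descent goes back to [4, 5]. Its analysis through online learning, including matrix stepsizes and null steps, is developed in [2, 3]. Yu and Bao [1] obtain an $o(1/k)$ rate for a scalar stepsize under self-boundedness. These analyses assume that a minimizer exists. We know of no earlier result on the limit direction of a hypergradient method.

On separable data, gradient descent maximizes the $\ell_2$ margin [6]. Steepest descent and mirror descent maximize the margin in a norm that is built into the update [7, 8, 9]. The limit of AdaGrad depends on its initialization [7, 10]. Adam without its stability constant maximizes the $\ell_\infty$ margin under decaying learning rates [11]. AdaGrad and Adam divide by the root of accumulated squared gradients, whereas OSGM-H turns out to multiply by accumulated squares of normalized gradients.

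Our proofs use three ideas from earlier work.

- Comparing the learned stepsize with a fixed reference stepsize is the basic device of [1, 2, 3].
- The first term of our potential is a form of the dual potential of Ji and Telgarsky [12].
- Attaching a norm to a family of preconditioners is familiar from the analysis of AdaGrad-type methods [13], although the norm here is different.

Specially designed stepsize schedules reduce the logistic loss much faster than $1/k^2$ [14]. Our loss estimate describes OSGM-H and does not compete with them.

### 1.3 Contributions

We identify the norm whose margin OSGM-H maximizes, for a general family of structured stepsizes. Theorem 2 gives convergence in direction, an $O(1/\log k)$ margin gap, and the leading constant of the loss. It needs no genericity assumption on the support vectors.

For the scalar algorithm of [1], the result is unconditional. For diagonal stepsizes it holds on all separable data under two explicit learning-rate rules. When the learning rate is exactly constant, we prove it under a condition on the data, and Theorem 3 restricts what could happen otherwise. Removing that condition remains open.

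## 2 Implicit Bias of Monotone OSGM-H on Separable Data

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm of a preconditioner $P(\alpha)$. Iterates are $x^k$ and stepsizes are $\alpha_k$. We write $f_k=f(x^k)$, $g_k=\nabla f(x^k)$, $E_k=1/f_k$, and $\Delta u_k=u_{k+1}-u_k$.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem and the run, but not on $k$. The relation $u_k\simeq v_k$ means $u_k-v_k=O(k^{-2}\log k)$, which is a summable error.

### 2.2 Monotone OSGM-H Algorithm

**Definition 1 (Stepsize family)** *Let $P$ be a linear map from a Euclidean space $\mathcal A$ to the symmetric $n\times n$ matrices. Define $u\odot v\in\mathcal A$ by $\langle\alpha,u\odot v\rangle=u^\top P(\alpha)v$. We call $P$ a stepsize family if*

$$\|P(\alpha)\|\le\|\alpha\|\ \text{ for all }\alpha,\qquad P(\mathbf 1)=I\ \text{ for some }\mathbf 1\in\mathcal A,\qquad P(v\odot v)\succeq0\ \text{ for all }v.$$

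These conditions give

$$\|u\odot v\|\le\|u\|\|v\|,\qquad \langle\mathbf 1,v\odot v\rangle=\|v\|^2,\qquad \langle u\odot u,v\odot v\rangle\ge0. \tag{1}$$

The table lists the main examples. Its last column is the norm introduced in Definition 2 below.

| Family | $P(\alpha)v$ | $u\odot v$ | Margin norm $N$ |
|---|---|---|---|
| Scalar | $\alpha v$ | $\langle u,v\rangle$ | $\ell_2$ |
| Diagonal | $\mathrm{Diag}(\alpha)v$ | $(u_jv_j)_j$ | $\ell_{4/3}$ |
| Blocks $I_1,I_2,\dots$ | $(\alpha_jv_{I_j})_j$ | $(\langle u_{I_j},v_{I_j}\rangle)_j$ | $\ell_{4/3}$ norm of the blockwise $\ell_2$ norms |
| One-sided matrix | $\alpha v$ | $\frac12(uv^\top+vu^\top)$ | Schatten-$4/3$ |

In the last row, $u$ and $v$ are $n_1\times n_2$ matrices, and $\mathcal A$ is the space of symmetric $n_1\times n_1$ matrices with the Frobenius norm. We call the first three rows *block families*.

The hypergradient feedback is $h_x(\alpha)=[f(x-P(\alpha)\nabla f(x))-f(x)]/\|\nabla f(x)\|^2$.

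**Algorithm 1** Monotone OSGM-H (with stepsize family $P$)

**Require:** $x^1\in\mathbb R^n$, $\alpha_1\in\mathcal A$, online learning rates $\eta_k>0$. For $k=1,2,\dots$:

1. Set $x^{k+1/2}=x^k-P(\alpha_k)g_k$.
2. Set $x^{k+1}=x^{k+1/2}$ if $f(x^{k+1/2})\le f_k$. Otherwise take the null step $x^{k+1}=x^k$.
3. Set $\alpha_{k+1}=\alpha_k-\eta_k\nabla h_{x^k}(\alpha_k)=\alpha_k+\eta_k\,\nabla f(x^{k+1/2})\odot g_k/\|g_k\|^2$.

The scalar family with constant $\eta_k$ is Algorithm 1 of [1].

### 2.3 Mathematical Background

We minimize

$$f(x)=\frac1m\sum_{i=1}^m\ell(\langle z_i,x\rangle),\qquad \ell(t)=\log(1+e^{-t}),$$

where $z_i$ is the $i$th feature vector multiplied by its label. The standing assumptions are as follows.

- Each $\|z_i\|\le1$, so $f$ is $L$-smooth with $L=1/4$.
- The data are separable: $\gamma_2:=\min_{p\in\mathcal C}\|p\|>0$, where $\mathcal C=\mathrm{conv}\{z_1,\dots,z_m\}$.
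- The learning rates satisfy $\underline\eta\le\eta_k\le1/L$ for some $\underline\eta>0$. They may depend on the trajectory.

The initial values $x^1$ and $\alpha_1$ are arbitrary.

Put $G(x)=-\frac1m\sum_i\ell'(\langle z_i,x\rangle)$ and $p(x)=-\nabla f(x)/G(x)$, so that $p(x)\in\mathcal C$. The relations $0<\ell''\le-\ell'=1-e^{-\ell}\le\ell$ give

$$e^{-mf}f\le G\le f,\qquad \gamma_2G\le\|\nabla f\|\le G,\qquad \|\nabla^2f\|\le f, \tag{2}$$

$$f(x+d)\le e^{\|d\|}f(x),\qquad \|p(x+d)-p(x)\|\le e^{2\|d\|}-1. \tag{3}$$

The last inequality in (2) is a quantitative form of self-boundedness.

**Definition 2 (Margin norm)** *Let $N_*(v)=\|v\odot v\|^{1/2}$, and let $N$ be its dual norm.*

For diagonal stepsizes, $N_*$ is the $\ell_4$ norm, so $N$ is the $\ell_{4/3}$ norm.

**Lemma 1 (The maximum-margin classifier)** *The function $N_*$ is a norm and has a unique minimizer $p^\star$ on $\mathcal C$. Set*

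$$\gamma=N_*(p^\star),\qquad y^\star=p^\star/\gamma,\qquad q^\star=y^\star\odot y^\star,\qquad w^\star=P(q^\star)y^\star.$$

*Then $w^\star$ is the unique solution of $\max_{N(w)\le1}\min_i\langle z_i,w\rangle$, and the optimal value is $\gamma$.*

The next condition is used only when $\eta_k$ is exactly constant. Section 3 verifies it in several settings.

**Definition 3 (Balanced data)** *The data are balanced for $P$ if there is $\sigma<2$ such that, for all $p,p'\in\mathcal C$,*

$$\frac{\|p\|^2}{\gamma_2^2}\le\sigma\left(1+2\,\frac{\langle p'\odot p',\,(p-p^\star)\odot(p-p^\star)\rangle}{\gamma^2\,\|p'\odot p'\|}\right). \tag{4}$$

### 2.4 Convergence Analysis

We first determine the orders of the loss and the stepsize.

**Theorem 1 (Loss and stepsize growth)** *Under the standing assumptions, $f_k=\Theta(k^{-2})$ and $\|\alpha_k\|=\Theta(k)$. Only finitely many null steps occur.*

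To state the main result, define

$$\lambda_k:=\eta_kf_k^2/\|g_k\|^2.$$

Keeping $\lambda_k$ equal to a constant $\lambda\in(0,1/L]$ amounts to normalizing the feedback by $f(x)^2$ in place of $\|\nabla f(x)\|^2$. By (2) and monotonicity, the resulting rates $\eta_k$ satisfy the standing assumptions.

**Theorem 2 (Implicit bias)** *Suppose that one of the following holds:*

- *(a) $\lambda_k$ is constant;*
- *(b) $P$ is a block family and $\limsup\lambda_k<2\liminf\lambda_k$;*
- *(c) $P$ is a block family, $\eta_k$ is constant, and the data are balanced.*

*Then*

$$\frac{x^k}{\log k}\to\frac2\gamma\,w^\star,\qquad \min_i\frac{\langle z_i,x^k\rangle}{N(x^k)}\ge\gamma-O\Big(\frac1{\log k}\Big),\qquad \frac{\alpha_k}{\|\alpha_k\|}\to q^\star,\qquad -\frac{g_k}{f_k}\to p^\star.$$

*If in addition $\eta_k\to\eta$, then $k^2f_k\to2\|p^\star\|^2/(\eta\gamma^4)$.*

**Theorem 3 (No other limit)** *Under the standing assumptions alone, if $\alpha_k/\|\alpha_k\|$ converges, then $x^k/\log k\to2w^\star/\gamma$.*

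The difficulty is that the gradient direction and the normalized stepsize both move on the time scale $\log k$. Neither can be treated as fixed while the other settles. For $k\ge2$ we track them through $y_k$ and $q_k$, where

$$y_k=\frac{p(x^k)}\gamma,\qquad \omega_k=\frac{\eta_k}{\|y_k\|^2},\qquad \beta_k=\sum_{j<k}\omega_j\,y_j\odot y_j,\qquad r_k=\|\beta_k\|,\qquad q_k=\frac{\beta_k}{r_k}.$$

We also set

$$\tau_k=\frac{\omega_k}{r_k},\qquad \theta_k=\frac{\gamma^2r_k^2}{2E_k},\qquad \rho_k=\frac{\theta_k}{\omega_k}.$$

The number $\rho_k$ measures the speed of the iterate relative to that of $q_k$.

Dropping the index $k$, put $\delta=y-y^\star$ and

$$\begin{aligned}
a&=\langle q,y\odot y\rangle, & X&=\langle q,\delta\odot y^\star\rangle, & A&=\langle q,\delta\odot\delta\rangle, & c&=\langle q,q^\star\rangle,\\
b&=\langle q^\star,y\odot y\rangle, & X^\star&=\langle q^\star,\delta\odot y^\star\rangle, & A^\star&=\langle q^\star,\delta\odot\delta\rangle, & H&=b-c^2.
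\end{aligned}$$

These eight quantities are bounded. By (1), $A,A^\star\ge0$ and $0\le c\le1$. By Lemma 1, $X^\star=\langle w^\star,y\rangle-1\ge0$. Expanding $y=y^\star+\delta$ gives

$$a=c+2X+A,\qquad b=1+2X^\star+A^\star\ge1,\qquad H=(1-c^2)+2X^\star+A^\star\ge0. \tag{5}$$

**Lemma 2 (Reduced dynamics)** *We have $\alpha_k=\beta_k+O(\log k)$, $\tau_k=\Theta(1/k)$, and $\|\Delta y_k\|+\|\Delta q_k\|=O(1/k)$. The sequences $\omega_k,\rho_k,c_k$ are $\Theta(1)$, and $\omega_k=\gamma^2\lambda_k(1+O(k^{-2}))$. Moreover,*

$$\gamma\,\Delta x\simeq2\rho\tau P(q)y,\qquad \Delta\log E\simeq2\rho\tau a, \tag{6}$$

$$\Delta\log c\simeq\tau(b/c-a),\qquad \Delta\log\theta\simeq2\tau(1-\rho)a, \tag{7}$$

$$\theta_k=\frac1{E_k}\sum_{j<k}\omega_j\,\Delta E_j+O\Big(\frac{\log k}k\Big). \tag{8}$$

The next lemma combines a potential for the iterate with one for the stepsize. Each produces a cross term $X$ of unknown sign, and the two cross terms cancel when $\rho=1$.

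**Lemma 3 (Joint potential)** *The sequence $B_k=\langle p^\star,x^k\rangle-\log E_k$ is bounded below, and $\Delta B\simeq-2\rho\tau(X+A)$. The potential $\Phi_k=B_k-\log c_k$ satisfies $\Delta\Phi\simeq-\tau J(\rho)$, where*

$$J(\rho):=2\rho(X+A)-a+b/c=2(\rho-1)X+(2\rho-1)A+H/c. \tag{9}$$

*For a block family and every real $\rho$,*

$$J(\rho)\ge(1-|\rho-1|)H+(2\rho-1)A. \tag{10}$$

For block families, $\Phi$ thus decreases up to summable errors whenever $1/2<\rho<2$. Excursions outside this interval are handled by adding a penalty to $\Phi$.

**Lemma 4 (Finite dissipation)** *Under (a), (b) or (c), the sequence $B_k$ is bounded and $\sum_k(H_k+A_k)/k<\infty$.*

**Lemma 5 (Alignment)** *If $q_k\to\bar q$, then $y_k\odot y_k=N_*(y_k)^2\,\bar q+o(1)$.*

**Limit direction.** These lemmas yield Theorem 2 as follows. By Lemma 2, $|\Delta H_k|\le C/k$ for some $C$. If $H_k\ge2\varepsilon$, then $H_j\ge\varepsilon$ for $k\le j\le(1+\varepsilon/C)k$. Each such interval contributes a fixed positive amount to $\sum_jH_j/j$, so Lemma 4 forces $H_k\to0$.

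By (5), $q_k\to q^\star$ and $b_k\to1$. Lemma 5 then gives $N_*(y_k)\to1$. Since $p^\star$ is the unique minimizer of $N_*$ on the compact set $\mathcal C$, we get $y_k\to y^\star$. This proves the last two limits in Theorem 2.

It follows that $P(q_k)y_k\to w^\star$ and $a_k\to1$. Summing (6) gives $\gamma x^k=(w^\star+o(1))\log E_k$. Since $\log E_k=2\log k+O(1)$, the first limit follows.

If $\eta_k\to\eta$, then $\omega_k\to\omega:=\eta\gamma^2/\|p^\star\|^2$ and $r_k/k\to\omega$. Also $\theta_k\to\omega$ by (8). The identity $f_k=2\theta_k/(\gamma^2r_k^2)$ now gives the stated constant.

**Margin rate.** Since $P(q)\succeq0$, Cauchy–Schwarz gives $v^\top P(q)y\le N_*(v)\sqrt a$ for every $v$. Hence $N(P(q)y)\le\sqrt a\le(1+a)/2$. By (5), (6) and Lemma 3, up to summable errors,

$$\gamma N(\Delta x)-\Delta\log E\le\rho\tau(1-a)\simeq\rho\tau(1-c+A)+\Delta B.$$

Because $0\le1-c\le H$, Lemma 4 bounds the partial sums of the right side. Therefore $\gamma N(x^k)\le\log E_k+O(1)$.

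Let $\mu_k=\min_i\langle z_i,x^k\rangle$. For large $k$ we have $\mu_k>0$ and $mf_k\ge\ell(\mu_k)\ge e^{-\mu_k}/2$, so

$$\mu_k\ge\log E_k-\log(2m). \tag{11}$$

Thus $\mu_k\ge\gamma N(x^k)-O(1)$. Also $\gamma N(x^k)\ge\mu_k\ge2\log k-O(1)$. Dividing the first inequality by $N(x^k)$ completes the proof of Theorem 2. The remaining proofs are in Appendix A.

## 3 Examples & Consequences

We first treat the algorithm of [1] exactly as stated there.

**Corollary 1 (Scalar stepsize)** *On every separable dataset, scalar monotone OSGM-H with constant $\eta\in(0,1/L]$ converges in direction to the Euclidean maximum-margin classifier, and $f_k\sim2/(\eta\gamma_2^2k^2)$.*

Indeed, here $\gamma=\gamma_2=\|p^\star\|$. With $t=\|p-p^\star\|/\gamma$, condition (4) follows from $(1+t)^2\le\frac32(1+2t^2)$.

For diagonal stepsizes, the learning rate can be kept constant from some point on. Fix $\lambda\in(0,1/L]$ and start with $\eta_1=\lambda\|g_1\|^2/f_1^2$. Keep $\eta_k=\eta_{k-1}$ unless this would put $\lambda_k$ outside $[\lambda/1.4,\,1.4\lambda]$. In that case, reset $\eta_k=\lambda\|g_k\|^2/f_k^2$.

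**Corollary 2 (Finitely many retunings)** *With this rule, the conclusions of Theorem 2 hold for every block family, every separable dataset and every initialization. Only finitely many resets occur.*

Condition (b) holds because $1.4^2<2$. The resets stop because $\|g_k\|/f_k$ converges to $\|p^\star\|>0$.

No retuning is needed for balanced data. For example, (4) holds whenever $\gamma_2>1/\sqrt2$. It also holds in the standard random model of overparameterization.

**Corollary 3 (Gaussian features)** *Draw $m$ independent standard Gaussian feature vectors in $\mathbb R^n$, and rescale them by a common factor into the unit ball. There is an absolute constant $C$ such that the following holds with probability at least $1-Cm^4/n$. For every labeling, every initialization and every constant $\eta\in(0,1/L]$, diagonal monotone OSGM-H converges in direction to the $\ell_{4/3}$ maximum-margin classifier.*

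*For fixed $m$ and $n\to\infty$, the angle between this classifier and the Euclidean one tends in probability to $\arccos(3/\sqrt{15})\approx39.2^\circ$.*

So the change of classifier is substantial even when all features have the same distribution. The proof is in Appendix B.

## 4 Future Work

We have not settled the case of an exactly constant $\eta$ on arbitrary data. For diagonal stepsizes, Theorems 2 and 3 show what a run that misses $w^\star$ must look like. Its normalized stepsizes never converge, and the upper and lower limits of $\|g_k\|/f_k$ differ by a factor of at least $\sqrt2$. We do not know whether such a run exists.

A second question concerns the online learner. The exponent $4/3$ comes from learning the stepsize by Euclidean gradient steps. The practical variant in [2] uses AdaGrad for this purpose and adds momentum, and it may select a different norm.

## 5 Conclusion

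When curvature vanishes, hypergradient descent learns unbounded stepsizes, and their relative sizes determine the classifier. For a stepsize family with product $\odot$, the selected norm is the dual of $\|v\odot v\|^{1/2}$. This is $\ell_2$ for a scalar stepsize, $\ell_{4/3}$ for diagonal stepsizes, and Schatten-$4/3$ for one-sided matrix stepsizes.

# Appendix

## A Proof of results in Section 2

### A.1 Proof of Lemma 1

We have

$$N_*(v)=\max\big\{(v^\top P(q)v)^{1/2}:\ \|q\|\le1,\ P(q)\succeq0\big\},$$

with the maximum attained at $q$ proportional to $v\odot v$. So $N_*$ is a maximum of seminorms. It is a norm because $\|v\|^2\le\|\mathbf 1\|N_*(v)^2$ by (1).

Suppose that $p+d$ and $p-d$ both minimize $N_*$ on $\mathcal C$. The average of the two vectors $(p\pm d)\odot(p\pm d)$ is $p\odot p+d\odot d$. By (1),

$$\gamma^4\ge\|p\odot p+d\odot d\|^2\ge\gamma^4+N_*(d)^4,$$

so $d=0$.

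The gradient of $N_*^4$ at $v$ is $4P(v\odot v)v$. Hence $N_*$ is differentiable at $p^\star$ with gradient $w^\star$, and $N(w^\star)=1$. First-order optimality gives $\langle w^\star,p\rangle\ge\langle w^\star,p^\star\rangle=\gamma$ for all $p\in\mathcal C$.

If $N(w)\le1$, then $\min_i\langle z_i,w\rangle\le\langle p^\star,w\rangle\le\gamma$. Equality makes $w$ a subgradient of $N_*$ at $p^\star$, so $w=w^\star$. ∎

### A.2 Proof of Theorem 1

Write $d_k=P(\alpha_k)g_k$ and $g_k^+=\nabla f(x^{k+1/2})$. Since $f_k\le f_1$, (2) gives $\|g_k\|=\Theta(f_k)$.

**Step 1: Compare with the stepsize $\hat\alpha=\mathbf 1/L$.** By the update rule and (1),

$$\Delta\|\alpha_k-\hat\alpha\|^2\le\frac{2\eta_k\langle g_k^+,d_k-g_k/L\rangle+\eta_k^2\|g_k^+\|^2}{\|g_k\|^2}.$$

Convexity and $L$-smoothness give

$$\langle g_k^+,d_k\rangle\le f_k-f(x^{k+1/2})-\frac{\|g_k^+-g_k\|^2}{2L}.$$

Since $f_{k+1}\le f(x^{k+1/2})$, it follows that

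$$\langle g_k^+,d_k-g_k/L\rangle\le f_k-f_{k+1}-\frac{\|g_k^+\|^2+\|g_k\|^2}{2L}.$$

Now use $\eta_k\le1/L$ and $0\le(f_k-f_{k+1})/f_k^2\le\Delta E_k$. For some constant $C$,

$$\Delta\|\alpha_k-\hat\alpha\|^2\le C\,\Delta E_k-\underline\eta/L.$$

Summing, and using $E_k\ge E_1>0$, yields

$$\|\alpha_k\|^2+k=O(E_k). \tag{12}$$

**Step 2: The stepsize grows linearly.** By (12), $\|d_k\|\le\|\alpha_k\|f_k=O(\sqrt{f_k})$, which tends to zero. By (2) and (3), the Hessian is $O(f_k)$ on the trial segment. Hence $\|g_k^+-g_k\|=O(\|d_k\|\|g_k\|)$, and

$$\Delta\alpha_k=\omega_k\,y_k\odot y_k+O(\|d_k\|). \tag{13}$$

These increments are bounded, and $\langle\mathbf 1,\Delta\alpha_k\rangle=\eta_k+o(1)$. Thus $\|\alpha_k\|=\Theta(k)$. Returning to (12), we obtain $f_k=O(k^{-2})$ and $\|d_k\|=O(1/k)$.

In the other direction, (3) gives $\Delta E_k\le(e^{\|d_k\|}-1)E_k=O(\|\alpha_k\|)=O(k)$. Hence $f_k=\Theta(k^{-2})$.

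**Step 3: Null steps stop.** Summing (13) gives $\alpha_k=\beta_k+O(\log k)$, and (3) gives $\|\Delta y_k\|=O(1/k)$. Consider

$$\langle\beta_k,y_k\odot y_k\rangle=\sum_{j<k}\omega_j\langle y_j\odot y_j,\,y_k\odot y_k\rangle.$$

All terms are nonnegative, and $\|y_k\odot y_k\|\ge1$. For a small fixed $\varepsilon>0$, the inner products with $j\ge(1-\varepsilon)k$ are therefore at least $1/2$. So the sum is $\Theta(k)$.

By (2), $g_k=-\gamma f_k(1+O(k^{-2}))y_k$. The second-order Taylor remainder along the trial segment is $O(f_k\|d_k\|^2)=O(f_k^2)$. Therefore

$$f(x^{k+1/2})=f_k-f_k^2\big(\gamma^2\langle\beta_k,y_k\odot y_k\rangle+O(\log k)\big). \tag{14}$$

This is less than $f_k$ for all large $k$. ∎

### A.3 Proof of Lemma 2

Section A.2 gives the estimates for $\alpha_k$ and $\Delta y_k$, and shows that $r_k=\Theta(k)$. Since $\omega_k=\Theta(1)$, the orders of $\tau_k$, $\rho_k$ and $\Delta q_k$ follow. Also $r_kc_k=\sum_{j<k}\omega_jb_j$ with $b_j\ge1$, so $c_k=\Theta(1)$. The relation between $\omega_k$ and $\lambda_k$ follows from $g_k=-\gamma f_k(1+O(k^{-2}))y_k$.

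For large $k$ every step is accepted, so $\Delta x^k\simeq\gamma f_kr_kP(q_k)y_k$. Inverting (14) gives

$$\Delta E_k=\gamma^2r_ka_k+O(\log k). \tag{15}$$

Since $2\rho_k\tau_k=\gamma^2f_kr_k$, both relations in (6) follow.

From $\Delta\beta=\omega\,y\odot y$ we get $\Delta\log r\simeq\tau a$ and $\Delta\log\langle\beta,q^\star\rangle\simeq\tau b/c$. Together with (6), these give (7).

Finally, (15) implies

$$\Delta(\gamma^2r_k^2/2)=\omega_k\gamma^2r_ka_k+O(1)=\omega_k\Delta E_k+O(\log k).$$

Summing and dividing by $E_k=\Theta(k^2)$ proves (8). ∎

### A.4 Proof of Lemma 3

Since $p^\star\in\mathcal C$, we have $\langle p^\star,x^k\rangle\ge\mu_k$. Inequality (11), which uses only $f_k\to0$, then bounds $B_k$ below.

By (5) and (6),

$$\Delta B\simeq2\rho\tau(c+X-a)=-2\rho\tau(X+A).$$

Subtracting the first relation in (7) gives $\Delta\Phi\simeq-\tau J(\rho)$. The second expression in (9) follows from (5).

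For a block family, Cauchy–Schwarz in each block gives

$$\|\delta\odot y^\star\|^2\le\sum_j\|\delta_{I_j}\|^2\|y^\star_{I_j}\|^2=A^\star.$$

Write $X=cX^\star+\langle q-cq^\star,\delta\odot y^\star\rangle$, and note that $\|q-cq^\star\|^2=1-c^2$. Then

$$2|X|\le2X^\star+2\sqrt{(1-c^2)A^\star}\le H.$$

Since $H/c\ge H$, this proves (10). ∎

### A.5 Proof of Lemma 4

It suffices to find $\Psi_k\ge B_k$ and $\varepsilon>0$ such that, for large $k$,

$$\Delta\Psi_k\le-\varepsilon\tau_k(H_k+A_k)+O(k^{-2}\log k). \tag{16}$$

Both claims then follow by summation, because $B_k$ is bounded below.

**Step 1: Case (a).** Here $\omega_k=\gamma^2\lambda+O(k^{-2})$. By (8), $\rho_k=1+O(k^{-1}\log k)$. Thus $\Delta\Phi\simeq-\tau(A+H/c)$, and $\Psi=\Phi$ satisfies (16).

**Step 2: A common consequence of (b) and (c).** Let $\bar\omega=\limsup\omega_k$ and $M_k=\min\{A_k,A_k^\star\}$. We claim that for some $\sigma\in(1,2)$ and all large $k$,

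$$\bar\omega/\omega_k\le\sigma(1+2M_k). \tag{17}$$

Under (b), this follows from $\omega_k=\gamma^2\lambda_k(1+o(1))$.

Under (c), we have $\bar\omega/\omega_k\le\|p(x^k)\|^2/\gamma_2^2$. Both $q_k$ and $q^\star$ are nonnegative combinations of unit vectors $p'\odot p'/\|p'\odot p'\|$ with $p'\in\mathcal C$. In each case the coefficients sum to at least one, by the triangle inequality. Hence $M_k$ is at least the minimum over $p'$ of the fraction on the right of (4), taken at $p=p(x^k)$. This proves (17).

**Step 3: Penalize small values of $\theta$.** Fix $s\in(\sigma,2)$, put $\theta_0=\bar\omega/s$, and define

$$\Psi_k=\Phi_k+\tfrac12\max\{0,\log(\theta_0/\theta_k)\}.$$

The increment of the penalty equals $-\frac12t_k\Delta\log\theta_k$ for some $t_k\in[0,1]$. We can take $t_k=0$ when $\theta_k$ and $\theta_{k+1}$ both exceed $\theta_0$, and $t_k=1$ when both are below it. By (7) and (9),

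$$\Delta\Psi\simeq-\tau\big[(1-t)J(\rho)+t\tilde J\big],\qquad \tilde J:=J(\rho)+(1-\rho)a=\frac bc-\rho(c-A).$$

It remains to bound each term in the bracket whenever its weight is positive.

**Step 4: The case $t_k>0$.** Since $\Delta\log\theta_k=O(1/k)$, we have $\theta_k\le(1+o(1))\theta_0$. By (17), $\rho\le\kappa(1+2M)$ for a fixed $\kappa\in(0,1)$ and all large $k$. Also $\tilde J\ge1+M-\rho(1-M)$.

If $M\ge1$, this is at least $2$. If $M<1$, the inequality $(1+2M)(1-M)\le1+M$ gives $\tilde J\ge1-\kappa$. Since $H+A$ is bounded, $\tilde J\ge\varepsilon(H+A)$ for a fixed $\varepsilon>0$.

**Step 5: The case $t_k<1$.** Now $\theta_k\ge(1-o(1))\theta_0$, so $\rho\ge1/s-o(1)$, and $1/s>1/2$. By (8), $\limsup\theta_k\le\bar\omega$. Hence (17) gives $\rho\le s(1+2A)$ for large $k$.

If $\rho\le s$, then (10) gives $J(\rho)\ge\varepsilon(H+A)$ for a fixed $\varepsilon>0$.

Suppose instead that $\rho>s$. Cauchy–Schwarz for $P(q)$ gives $X\ge-\sqrt{cA}\ge-\sqrt A$, so $X+A\ge-1/4$. Using $\rho-s\le2sA$ and (10),

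$$J(\rho)=J(s)+2(\rho-s)(X+A)\ge J(s)-sA\ge(2-s)H+(s-1)A.$$

This proves (16) in all cases. ∎

### A.6 Proof of Lemma 5

Let $\Pi$ be the orthogonal projection onto $\bar q^\perp$, so that $\Pi\beta_k=o(k)$. Fix $\varepsilon\in(0,1)$ and put $K=\lceil(1+\varepsilon)k\rceil$. Since $\|\Delta y_j\|=O(1/j)$,

$$\beta_K-\beta_k=\Big(\sum_{j=k}^{K-1}\omega_j\Big)\big(y_k\odot y_k+O(\varepsilon)\big),$$

with an implied constant independent of $\varepsilon$. The sum is at least a constant times $\varepsilon k$. Applying $\Pi$ gives $\limsup_k\|\Pi(y_k\odot y_k)\|=O(\varepsilon)$, so this upper limit is zero. Finally, $\langle\bar q,y_k\odot y_k\rangle\ge0$ by (1), which fixes the sign. ∎

### A.7 Proof of Theorem 3

By Lemma 2, $q_k$ converges to some $\bar q$. Lemma 5 gives $a_k=N_*(y_k)^2+o(1)$. Since $c+X=\langle q,y\odot y^\star\rangle\le\sqrt a$ and $N_*(y)\ge1$,

$$X+A=a-(c+X)\ge a-\sqrt a\ge N_*(y)-1-o(1).$$

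The sequence $B_k$ is bounded below, so Lemma 3 implies

$$\sum_{k\le K}\frac{N_*(y_k)-1}k=o(\log K).$$

By compactness and the uniqueness of $p^\star$, for each $\varepsilon>0$ there is $C_\varepsilon$ with $\|\delta_k\|\le\varepsilon+C_\varepsilon(N_*(y_k)-1)$. Hence $\sum_{k\le K}\|\delta_k\|/k=o(\log K)$.

In particular, a subsequence of $y_k$ tends to $y^\star$, and Lemma 5 gives $\bar q=q^\star$. Therefore

$$\|P(q_k)y_k-a_kw^\star\|=O(\|\delta_k\|)+o(1).$$

Summing (6) yields $\gamma x^K=w^\star\log E_K+o(\log K)$, which is the claim. ∎

## B Proof of Corollary 3

Condition (4) is invariant under a common rescaling, so we work with the unscaled data. Let $Z\in\mathbb R^{m\times n}$ have rows $z_i^\top$ and columns $\xi_1,\dots,\xi_n$. For a fixed labeling, the $\xi_j$ are independent standard Gaussian vectors.

**Step 1: Moment estimates.** Consider the empirical means of $\xi_j^{\otimes2}$ and $\xi_j^{\otimes4}$. Their expected squared Frobenius errors are at most $3m^2/n$ and $105m^4/n$. So both errors are at most $\varepsilon$ with probability at least $1-108m^4/(n\varepsilon^2)$. This event is unchanged when rows of $Z$ change sign, so it covers all labelings at once.

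On this event, for all $u,v\in\mathbb R^m$,

$$\Big|\frac1n\|Z^\top u\|^2-\|u\|^2\Big|\le\varepsilon\|u\|^2,$$

$$\Big|\frac1n\sum_j\langle\xi_j,u\rangle^2\langle\xi_j,v\rangle^2-\|u\|^2\|v\|^2-2\langle u,v\rangle^2\Big|\le\varepsilon\|u\|^2\|v\|^2. \tag{18}$$

In particular, the data are separable when $\varepsilon<1$.

**Step 2: The data are balanced.** In this step, $\approx$ denotes equality up to a factor $1+O(\varepsilon)$, and all implied constants are absolute.

Write $p=Z^\top u$ with $u$ in the probability simplex, and let $\bar u$ be the center of the simplex. Then

$$\|p\|^2\approx n\|u\|^2,\qquad \|p\odot p\|\approx\sqrt{3n}\,\|u\|^2,\qquad m\|u\|^2=1+m\|u-\bar u\|^2.$$

It follows that $\gamma_2^2\approx n/m$ and $\gamma^2\approx\sqrt{3n}/m$. It also follows that $p^\star=Z^\top u^\star$ with $m\|u^\star-\bar u\|^2=O(\varepsilon)$.

Put $t=m\|u-u^\star\|^2$. The left side of (4) is at most $(1+O(\sqrt\varepsilon))(1+t)$. By (18), the fraction on its right is at least $(1-O(\varepsilon))t/3$. Since $1+t\le\frac32(1+2t/3)$, condition (4) holds with $\sigma=\frac32+O(\sqrt\varepsilon)$. This is less than $2$ for a small absolute $\varepsilon$, and Theorem 2(c) applies.

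**Step 3: The angle.** By Lemma 1, the $\ell_{4/3}$ classifier is proportional to $(\langle\xi_j,u^\star\rangle^3)_j$. The Euclidean classifier is proportional to $(\langle\xi_j,u'\rangle)_j$, where $u'$ minimizes $\|Z^\top u\|$ over the simplex.

For fixed $m$, the estimates in Step 2 show that $u^\star$ and $u'$ tend to $\bar u$ in probability. Apply the law of large numbers to the moments of $\xi_j$ up to order six. The cosine of the angle tends to

$$\frac{\mathbb E\zeta^4}{\sqrt{\mathbb E\zeta^6\,\mathbb E\zeta^2}}=\frac3{\sqrt{15}},\qquad \zeta\sim\mathcal N(0,1).\qquad∎$$
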